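# Braiding in Simulation-Free Latent SDE Learning: Planar Shear Forces Flow Maps of Linear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free methods for latent Stochastic Differential Equations (SDEs) define the posterior process through a flow map of noise. A nonlinear flow map can in principle carry the whole temporal structure of the posterior, which suggests that expressive normalizing flows make a separate gauge unnecessary. We show, for additive noise, that whether they do depends on the latent dimension. In the plane, let the prior be stationary, regular and sheared, for instance a vortex whose streamlines have different periods. Then every flow with $\ell$ coupling, autoregressive or residual layers, of any width and with arbitrary time-dependent weights, lies at least $c(T-C\ell)$ nats from the prior over a horizon $T$. The variational gap obeys the same bound up to an explicit term for the observations. That term is absent for any regular posterior whose probability flow braids at a linear rate. For a sheared Ornstein–Uhlenbeck process, no fixed depth improves the long-horizon divergence rate of affine flows by more than a constant factor, and the shear that can be learned is capped. A quadratic state-dependent gauge represents this process exactly. In contrast, for smooth reflected diffusions on a cube of any other dimension, with separated observation times, flows of size independent of $T$ bring the gap per unit time below any tolerance.

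## 1 Introduction

A latent SDE describes a time series by a hidden diffusion that is observed with noise. Variational inference fits it with the help of a second diffusion, the posterior process. Simulating that process at every gradient step has a cost that grows with the horizon (Li et al., 2020). Simulation-free methods avoid the simulation (Course & Nair, 2023). In SDE Matching (Bartosh et al., 2025), the state at time $t$ is the image $F_t(\varepsilon)$ of a noise variable under an invertible *flow map*, and the posterior drift is derived from this map. A gradient step then costs about as much as evaluating $F_t$ and its derivatives.

The flow map determines the marginals and also the *gauge*, the part of the dynamics that preserves them. Smith et al. (2026) showed that a poor gauge damages inference and learning. Bartosh & Naesseth (2026) learn the gauge, and for linear SDEs they can do so in two equivalent ways: through a skew-symmetric generator, or through an orthogonal factor of an explicit flow map. For nonlinear dynamics they describe a state-dependent generator, whose flow map is only implicit, and leave open whether it is worth learning. The alternative is to keep an explicit flow map and make it a normalizing flow. On a fixed horizon, universal approximation supports this alternative. It preserves the advantage over simulation only if the depth of the flow need not grow with the horizon.

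We determine how this depth grows. In the plane, the trajectories of a few particles form a braid. We use a braid invariant that is of order at most $\ell$ for any flow with $\ell$ layers, and that grows linearly in time under shear. We prove that its growth rate is stable under the errors that the variational objective measures, so a small gap per unit time requires depth proportional to $T$. For sheared oscillators we obtain an explicit dependence on the shear, which is sharp in the Gaussian case. In three or more dimensions such tangles can be undone at bounded cost, and on a cube we deduce that bounded depth suffices. The paper is theoretical. Section 6 discusses related work.

## 2 Background

### 2.1 Flow Maps and the Variational Gap

**Latent SDEs** The state space $D$ is $\mathbb R^d$, or the cube $[0,1]^d$ with normal reflection. The prior process $P$ solves
$$\mathrm dZ_t=h(Z_t)\,\mathrm dt+\mathrm dW_t,\qquad Z_0\sim p_0 .$$
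The observations $X=(x_{t_1},\dots,x_{t_N})$ have log-likelihoods $\lambda_i(z)=\log p(x_{t_i}\mid z)$. The functions $h$, $\log p_0$ and $\lambda_i$ are smooth. On the cube we assume that they remain smooth when extended by reflection in the faces, with $h$ reflected as a vector field.

**Flows** A *flow* is a continuous family $(F_t)_{0\le t\le T}$ of diffeomorphisms of $D$ that is jointly smooth on each of finitely many closed time intervals covering $[0,T]$. Let $\varepsilon$ be standard Gaussian on $\mathbb R^d$, or uniform on the cube. Write $q_t$ for the density of $F_t(\varepsilon)$ and $v_t=\partial_tF_t\circ F_t^{-1}$ for the velocity. The posterior process $Q$ of SDE Matching has drift $f=v+\frac12\nabla\log q$ and marginals $q_t$. Its loss is
$$\mathcal L=\underbrace{D_{\rm KL}(q_0\|p_0)+\frac12\int_0^T\mathbb E_{q_t}|f-h|^2\,\mathrm dt}_{D_{\rm KL}(Q\|P)}-\sum_{i=1}^N\mathbb E_{q_{t_i}}\lambda_i. \tag{1}$$
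A *state-dependent gauge* adds $q^{-1}\nabla\cdot(q\Omega)$ to $v$, where $\Omega(t,z)$ is skew-symmetric and the divergence is taken column-wise (Bartosh & Naesseth, 2026, Appendix B.1). Our flows have no such term unless we say so.

**The Gap** Let the true posterior process have drift $f^\dagger$ and positive marginals $q^\dagger_t$, smooth between observation times. Its *probability flow* has velocity $v^\dagger=f^\dagger-\frac12\nabla\log q^\dagger$ and transports these marginals. We call $(q^\dagger,v^\dagger)$ the *target*. Without observations, the target is the prior. The *gap* is
$$\mathcal G=\mathcal L+\log p(X)=D_{\rm KL}(q_0\|q_0^\dagger)+\frac12\int_0^T\mathbb E_{q_t}|f-f^\dagger|^2\,\mathrm dt .$$
On $\mathbb R^d$ we consider only flows for which
$$|v|^2+|\nabla\cdot v|+|\nabla\log q|^2+|v^\dagger|^2+|\nabla\cdot v^\dagger|+|\nabla\log q^\dagger|^2$$
is integrable against $q_t(z)\,\mathrm dz\,\mathrm dt$, for the target under discussion. The gap then has a time-symmetric form, familiar from Schrödinger bridges (Chen et al., 2016).

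**Lemma 1 (Symmetric Form of the Gap).** *With $u=v-v^\dagger$ and $w=\nabla\log(q/q^\dagger)$,*
$$\mathcal G=\tfrac12D_{\rm KL}(q_0\|q_0^\dagger)+\tfrac12D_{\rm KL}(q_T\|q_T^\dagger)+\int_0^T\mathbb E_{q_t}\Big[\tfrac12|u|^2+\tfrac18|w|^2\Big]\mathrm dt \tag{2}$$
*(proof in Appendix A.1).*

### 2.2 Depth

A *layer* is a diffeomorphism $\Phi$ of $D$ such that $(1-r)\,\mathrm{id}+r\Phi$ is injective for every $r\in[0,1]$. This includes the standard building blocks of normalizing flows (Papamakarios et al., 2021):

- increasing triangular maps in any order of the coordinates, and hence coupling and autoregressive layers with arbitrary conditioners;
- residual maps $\mathrm{id}+\psi$ with $\operatorname{Lip}(\psi)<1$;
- gradients of strictly convex potentials.

A map has *depth at most $\ell$* if it is a composition of at most $\ell$ layers and any number of invertible affine maps of $D$. We always take $\ell\ge1$. A flow has depth at most $\ell$ if every $F_t$ does.

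We place no bound on width, on conditioning, or on how the layers depend on $t$ and $X$. Since affine maps are free, the definition includes the learned rotation of Gauge Matching, alone or inside a deeper flow.

## 3 Braiding of Planar Flows

In this section $d=2$. We look for a quantity that shear makes large and that rigid rotation leaves bounded. The winding of pairs is not a robust choice, because a flow can slowly exchange particles between fast and slow streamlines until all pairs wind at the same average rate. We therefore follow $n\ge3$ particles.

**Motions** A *configuration* is a list of $n$ distinct points in the plane. A *motion* $\mathbf z=(z_1,\dots,z_n)$ is a continuous path of configurations. A *segment* is a motion in which every point has constant velocity. Let $\operatorname{lk}(\mathbf z)$ be the net number of turns of $z_i-z_j$, averaged over pairs. Let $V(\mathbf z)$ be the total variation of $\arg(z_i-z_j)$, summed over pairs.

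**The Twist Number** Closed motions define elements of the braid group on $n$ strands. We use the *twist number*, or fractional Dehn twist coefficient (Malyutin, 2005). It is a real function $\operatorname{tw}$ on this group with the following properties.

- **(T1)** $|\operatorname{tw}(\gamma\gamma')-\operatorname{tw}(\gamma)-\operatorname{tw}(\gamma')|\le1$.
- **(T2)** It is invariant under conjugation, and $\operatorname{tw}(\gamma^k)=k\operatorname{tw}(\gamma)$ for integers $k$.
- **(T3)** One counterclockwise rigid turn has twist number $1$. A braid whose leftmost strand takes part in no crossing has twist number $0$.

Join a fixed reference configuration to every other configuration by two segments, chosen measurably. This is possible because an open dense set of intermediate configurations avoids collisions. These paths close any motion into a braid, which defines $\operatorname{tw}(\mathbf z)$. The *braiding* of the motion is
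$$\chi(\mathbf z)=\operatorname{tw}(\mathbf z)-\operatorname{lk}(\mathbf z).$$

**Lemma 2 (Rules for Braiding).** *The following hold with a constant $C$ that depends only on $n$ (proof in Appendix A.2).*

1. *The quantities $\operatorname{tw}$, $\operatorname{lk}$ and $\chi$ are invariant under homotopies with fixed endpoints. They are additive under concatenation up to an error of at most $1$.*
2. *$|\operatorname{tw}(\mathbf z)|+|\operatorname{lk}(\mathbf z)|\le C(1+V(\mathbf z))$. In particular, both are bounded on segments.*
3. *A rigid rotation through any angle $\theta$ has $|\operatorname{tw}-\theta/2\pi|\le C$ and $|\chi|\le C$.*
4. *Suppose that one point of a closed motion is at rest and is joined to infinity by a simple polygonal ray that no other point touches. Then $\operatorname{tw}=0$.*
5. *If $|z_k|\ge|z_j|$ for all $j$ throughout the motion, then $|\operatorname{tw}(\mathbf z)-\Delta\arg z_k/2\pi|\le C$.*

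**Shallow Flows** A flow may do anything between times $0$ and $T$. Its braiding is nevertheless controlled by its two endpoints.

**Proposition 3 (Depth Bounds Braiding).** *Let $F$ be a planar flow such that $F_0$ and $F_T$ have depth at most $\ell$. For all distinct $\varepsilon_1,\dots,\varepsilon_n\in D$, the motion $z_i(t)=F_t(\varepsilon_i)$ satisfies $|\chi(\mathbf z)|\le C\ell$, where $C$ depends only on $n$ (proof in Appendix A.3).*

Appendix A.3 also covers every fixed closed-form architecture, in the sense of o-minimal definability, whether or not it is built from layers. All lower bounds below hold for such an architecture, with $\ell$ replaced by a constant of the architecture.

## 4 The Depth of Planar Posteriors

**A General Obstruction** We call a target *$L$-regular* if, at all times, $v^\dagger_t$ is $L$-Lipschitz, $|\Delta\log q_t^\dagger|\le L$, and the Poincaré inequality $\operatorname{Var}_{q_t^\dagger}\psi\le L\,\mathbb E_{q_t^\dagger}|\nabla\psi|^2$ holds. Draw $n$ independent points from $q_0^\dagger$ and move them along $v^\dagger$ until time $T$. Let $B_n(T)$ be the expected braiding of this motion.

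**Theorem 4 (Braiding Obstruction).** *Let $d=2$. Suppose that the target is $L$-regular and that $|B_n(T)|\ge bT$ for some $n\ge3$ and $b>0$. Then every flow of depth at most $\ell$ has*
$$\mathcal G\ge c\,(T-C\ell),$$
*where $c,C>0$ depend only on $b$, $n$ and $L$ (proof in Appendix B.1).*

A gap that is linear in $T$ is to be expected from any inexact family. The content of the theorem is that the slope $c$ does not depend on the architecture. Width does not enter the bound, and each additional layer postpones it by a constant amount of time. The flow is also free to distort the marginals.

**Shear** For a stationary prior the hypothesis can be computed. Let $p_0=\bar p$ be the stationary density and $\bar v=h-\frac12\nabla\log\bar p$ the velocity of the probability flow. Almost every point $z$ is at rest under $\bar v$ or lies on a closed streamline. In the second case, let $a(z)$ be the $\bar p$-mass that the streamline encloses, and let $\nu(z)$ be its frequency, counted positive when counterclockwise. Put $\nu=a=0$ at points of rest.

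**Proposition 5 (Braiding Rate).** *For an $L$-regular stationary planar prior and every $n\ge3$,*
$$b_n:=\lim_{T\to\infty}\frac{B_n(T)}T=n\,\mathbb E_{\bar p}\big[\nu a^{n-1}\big]-2\,\mathbb E_{\bar p}[\nu a]. \tag{3}$$
*If almost every point lies on a closed streamline and these streamlines are nested, then all $b_n$ vanish if and only if $\nu$ is almost everywhere constant (proof in Appendix B.2).*

We call the prior *sheared* if some $b_n$ is nonzero. A single vortex is thus sheared unless all its streamlines have the same period, as they do for a linear SDE. To include observations, define
$$R(X)=\sum_{i=1}^N\Big(\sup_z\lambda_i(z)-\mathbb E_{\bar p}\lambda_i\Big).$$

**Corollary 6 (Sheared Priors).** *For every regular, sheared, stationary planar prior there are $c,C>0$ such that every flow of depth at most $\ell$ satisfies*
$$D_{\rm KL}(Q\|P)\ge c\,(T-C\ell),\qquad \mathcal G\ge c\,(T-C\ell)-R(X)$$
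*(proof in Appendix B.2).*

**Sheared Oscillators** Corollary 6 is informative when the observations are sparse or weak relative to $c$. We now quantify $c$. With $J=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$, consider the stationary prior with drift
$$h(z)=\tfrac12\nabla\log\bar p(z)+(\omega+\kappa|z|^2)Jz. \tag{4}$$
For $\bar p=\mathcal N(0,I)$ this is an Ornstein–Uhlenbeck spiral with shear $\kappa$. For $\bar p\propto\exp(k_1|z|^2-k_2|z|^4)$ with $k_2>0$ it is, after rescaling, the Stuart–Landau oscillator studied by Bartosh & Naesseth (2026). These velocities are not Lipschitz, and we treat them by a direct argument with three particles.

**Theorem 7 (The Price of Shear).** *Let $\bar p$ be either density above, let $\kappa>0$, and put $\varphi(\kappa)=\min(\kappa^2,\sqrt\kappa)$. There are $c,C>0$, depending only on $\bar p$, such that the following hold (proof in Appendix B.3).*

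1. *If $T\ge C\ell/\min(\kappa,\sqrt\kappa)$, then every flow of depth at most $\ell$ has*
$$D_{\rm KL}(Q\|P)\ge c\,\varphi(\kappa)T,\qquad \mathcal G\ge c\,\varphi(\kappa)T-R(X).$$
2. *For $\bar p=\mathcal N(0,I)$, an affine flow has $D_{\rm KL}(Q\|P)\le9\varphi(\kappa)T+\log(1+\kappa)$.*
3. *For $\bar p=\mathcal N(0,I)$, the identity flow with the gauge $\Omega(z)=(\omega+2\kappa+\kappa|z|^2)J$ has $Q=P$, and hence $\mathcal G\le R(X)$.*

For the Gaussian prior over long horizons, no flow of fixed depth therefore beats the best affine flow by more than an absolute factor. Since $R(X)$ does not involve $\kappa$, the advantage of the state-dependent gauge is unbounded as $\kappa\to\infty$, for any observations with $R(X)<\infty$. The obstruction also limits what can be learned.

**Corollary 8 (A Cap on the Learned Shear).** *Let $\bar p=\mathcal N(0,I)$ and fix the observation model. Fit $\omega$, $\kappa\ge0$ and a flow of depth at most $\ell$, with $T\ge C\ell$. Every fit whose loss is at most that of the trivial fit $\omega=\kappa=0$, $F_t=\mathrm{id}$ satisfies*
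$$\kappa\le\max\Big\{1,\big(R(X)/cT\big)^2\Big\}$$
*(proof in Appendix B.3).*

For observations $\mathcal N(z,\sigma^2I)$ generated from this model, $\mathbb ER(X)=N(1+2/\sigma^2)$ whatever the true shear. The cap is then set by the sampling rate and the observation noise. Longer recordings and larger flows of fixed depth do not raise it.

## 5 Other Dimensions

**Turning the Plane Over** In three dimensions, a rigid half-turn reverses the orientation of a plane. A flow can follow a vortex for a long time, turn over, and let the same vortex undo the accumulated twist.

**Proposition 9 (One More Coordinate).** *Append an independent stationary coordinate $\mathrm dY=-\frac12Y\mathrm dt+\mathrm dW'$ to the prior (4) with $\bar p=\mathcal N(0,I)$. For every $\eta>0$ there is a flow on $\mathbb R^3$, of depth bounded independently of $T$, with $D_{\rm KL}(Q\|P)\le\eta T$ (proof in Appendix C.1).*

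**General Models** Without this symmetry, a theorem of Shnirelman takes the place of the half-turn. It is stated on the cube, where we now work. Fix a spacing $\delta_0>0$. For every $k$, fix a bound on the $C^k$ norms of the reflected extensions of $h$, $\log p_0$ and the $\lambda_i$. Let $\mathcal C$ be the class of all models and data sets, on all horizons, that satisfy these bounds and whose observation times are at least $\delta_0$ apart.

**Theorem 10 (Depth by Dimension).** *On $[0,1]^d$ the following hold (proof in Appendix C.2).*

1. *Let $d\ne2$ and $\eta>0$. There is an $\ell$ such that every member of $\mathcal C$ admits a flow of depth at most $\ell$ with $\mathcal G\le\eta(1+T)$. Each $F_t$ can be taken to be a polynomial of degree at most $\ell$.*
2. *Let $d=2$. Every member of $\mathcal C$ admits a flow of depth at most $C(1+T)$ with $\mathcal G=0$, where $C$ depends only on $\mathcal C$. It also admits a flow of depth one that attains $\mathcal G=0$ with a state-dependent gauge.*
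3. *Let $d=2$, $h=J\nabla(\sin\pi z_1\sin\pi z_2)$ and $p_0=1$, with no observations. There are $\eta,c>0$ such that, for all $T\ge1$, a flow with $\mathcal G\le\eta(1+T)$ has depth at least $cT$.*

*Table 1: Worst-case depth needed on the cube for a small fixed gap per unit time.*

| Dimension | Parameterization | Depth |
|---|---|---|
| $d=1$ or $d\ge3$ | flow map | bounded in $T$ |
| $d=2$ | flow map | $\Theta(T)$ |
| $d=2$ | flow map and state-dependent gauge | $1$ |

## 6 Related Work

**Simulation-Free Inference** Smith et al. (2026) and Bartosh & Naesseth (2026) prove that their families close the gap for linear-Gaussian models, and Smith et al. give lower bounds for particular fixed gauges with Gaussian marginals. Our lower bounds allow arbitrary marginals and every gauge that a flow of the given depth can induce. The exactness of state-dependent gauges in Theorems 7 and 10 follows the construction of Bartosh & Naesseth. Boufalis et al. (2026) use mixture marginals and average the drifts of the components. The resulting velocity need not come from a shallow flow map, so our bounds do not apply to it.

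**Expressivity of Normalizing Flows** Coupling flows approximate diffeomorphisms when their depth is unrestricted (Teshima et al., 2020). Koehler et al. (2021) study the depth and conditioning needed to represent a given map or distribution. Other topological limitations concern the support of a distribution (Cornish et al., 2020) and the maps that an ODE can realize (Dupont et al., 2019). Neither is present in Theorem 7, where the target can have standard Gaussian marginals and is itself transported by an ODE.

**Topological Hydrodynamics** The volume-preserving diffeomorphisms of a cube have finite $L^2$ diameter in dimension at least three (Shnirelman, 1985; 1994), while the diameter is infinite for the disc (Eliashberg & Ratiu, 1991). This contrast underlies Theorem 10. Averaging almost additive braid invariants over particles is due to Gambaudo & Ghys (2004), and (3) is an analogue of the formulas for autonomous flows in their work and in Brandenbursky (2011). Such averages are known to bound from below the length of an area-preserving isotopy (Brandenbursky, 2012) and the number of autonomous factors of a map (Brandenbursky & Kędra, 2013). We need a comparison between two flows, one of them compressible, in terms of the velocity and score errors in (2). That comparison, the bound in terms of layers, and the sharp dependence on the shear are what we add.

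## 7 Conclusion

For linear dynamics, learning a gauge and learning a flow map are two descriptions of the same family. For sheared planar dynamics they differ. A flow map must store the accumulated braid, so its depth grows in proportion to the horizon, as the cost of a simulation does. A state-dependent gauge specifies only the present velocity. On cubes of every other dimension, flow maps of bounded size come arbitrarily close per unit time.

Our results assume additive noise, and the lower bounds concern a single flow map. They do not exclude special closed-form maps of unbounded depth, such as a radial twist through an unbounded angle. When $R(X)$ exceeds the bound for the prior, Theorem 4 still applies, but its hypothesis must be checked for the posterior. Whether that hypothesis holds for typical data under strong observations remains open.

## A Proofs for Sections 2 and 3

This appendix proves the symmetric form of the gap and then the two topological statements. Constants $C$ depend only on $n$ and may change from line to line.

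### A.1 Proof of Lemma 1

Along $Z_t=F_t(\varepsilon)$, the continuity equations for $q$ and $q^\dagger$ give
$$\frac{\mathrm d}{\mathrm dt}\log\frac{q_t}{q_t^\dagger}(Z_t)=-\nabla\cdot u-u\cdot\nabla\log q_t^\dagger .$$
Take expectations and integrate by parts. There is no boundary term: on the cube $u$ is tangent to the faces, and on $\mathbb R^d$ both $qu$ and its divergence are integrable. Hence
$$D_{\rm KL}(q_T\|q_T^\dagger)=D_{\rm KL}(q_0\|q_0^\dagger)+\int_0^T\mathbb E_{q_t}[u\cdot w]\,\mathrm dt .$$
Since $f-f^\dagger=u+\frac12w$, expanding the square gives (2). ∎

### A.2 Proof of Lemma 2

*Part 1.* In a concatenation, the two inner closing paths cancel. The claim follows from (T1) and the exact additivity of $\operatorname{lk}$.

*Part 2.* Clearly $|\operatorname{lk}|\le V$, and on a segment each pair turns through less than $\pi$. A segment closes into a loop of five segments. In a generic projection each pair crosses at most once on each of them, so only finitely many conjugacy classes of braids arise. Thus $\operatorname{tw}$ is bounded on segments.

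For a general motion and a unit vector $e$, count the times at which $e\cdot(z_i-z_j)=0$, summed over pairs. By Banach's indicatrix formula, this count has average $V/\pi$ over $e$. Choose $e$ with a count $k\le V/\pi$. Near each counted time, the motion stays in a small convex set of configurations. Between these times the order of the projections is fixed, which also defines a convex set. The motion is therefore homotopic to at most $2k+1$ segments, and Part 1 applies.

*Part 3.* Split the rotation into full turns and a remainder with bounded $V$. Use (T2), (T3) and Parts 1 and 2, and note that $\operatorname{lk}=\theta/2\pi$.

*Part 4.* An orientation-preserving homeomorphism of the plane is isotopic to the identity. By (T2) it preserves the twist number of closed motions. We may thus assume that the ray is $(-\infty,0]\subset\mathbb C$. The injective maps $z\mapsto z^r$, with $r$ decreasing from $1$ to $\frac12$, move all other strands into the right half-plane. Now apply (T3).

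*Part 5.* Let the motion run over $[s,s']$. The points are distinct, so $z_k\neq0$. Put $\zeta(t)=z_k(t)/z_k(s)\in\mathbb C$ and $\tilde{\mathbf z}=\mathbf z/\zeta$. The map $(t,t')\mapsto\zeta(t)\tilde{\mathbf z}(t')$ shows that $\mathbf z$ is homotopic to $\tilde{\mathbf z}$ followed by $t\mapsto\zeta(t)\tilde{\mathbf z}(s')$. The second motion is homotopic to a dilation, which is a segment, followed by a rotation through $\Delta\arg z_k$.

In $\tilde{\mathbf z}$ the point $k$ is at rest. The others stay in the closed disc of radius $|z_k(s)|$ with the point $z_k(s)$ removed, which is a convex set. Close this motion by two segments in which the other points stay inside that set. The resulting loop avoids the outward ray from $z_k(s)$, so its twist number is zero by Part 4. Parts 1–3 complete the proof. ∎

### A.3 Proof of Proposition 3

The idea is to shrink the configuration until the flow acts on it linearly.

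*Step 1: shrinking.* For small $s>0$, let $\varepsilon_i^s=\varepsilon_1+s(\varepsilon_i-\varepsilon_1)$. Let $\sigma$ be the segment from $(\varepsilon_i)$ to $(\varepsilon_i^s)$, which stays in $D$ by convexity. The map $(t,r)\mapsto F_t(\sigma(r))$ shows that $\mathbf z$ is homotopic to the concatenation of three motions: $F_0\circ\sigma$, then $\mathbf z^s(t)=(F_t(\varepsilon_i^s))_i$, then the reverse of $F_T\circ\sigma$.

*Step 2: the small configuration.* Uniformly in $t\in[0,T]$,
$$F_t(\varepsilon_i^s)=F_t(\varepsilon_1)+s\,\nabla F_t(\varepsilon_1)(\varepsilon_i-\varepsilon_1)+o(s).$$
The points of the linearized motion are separated by at least a fixed multiple of $s$. For small $s$, the motion $\mathbf z^s$ is therefore homotopic to the linearized motion, up to one segment at each end.

Apply the polar decomposition to $\nabla F_t(\varepsilon_1)\nabla F_0(\varepsilon_1)^{-1}$. The positive definite factors and the translations form convex sets. The linearized motion is thus homotopic to a segment followed by a rigid rotation. Lemma 2 gives $|\chi(\mathbf z^s)|\le C$.

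*Step 3: the endpoints.* Conjugating a layer by an affine map gives a layer, so we can write $F_0=\Phi_\ell\circ\dots\circ\Phi_1\circ A$ with $A$ affine. The motion $A\circ\sigma$ is a segment. For a layer $\Phi$ and any motion $\mathbf y$ in $D$, the homotopy $(1-r)\mathbf y+r\,\Phi\circ\mathbf y$ has no collisions. Hence $\Phi\circ\mathbf y$ is homotopic to $\mathbf y$ with one segment added at each end.

It follows that $F_0\circ\sigma$ is homotopic to $2\ell+1$ segments, and the same holds for the reverse of $F_T\circ\sigma$. Lemma 2 gives $|\chi(\mathbf z)|\le C\ell$. ∎

**Closed-Form Architectures** Suppose instead that $F_0$ and $F_T$ belong to a finite-dimensional family of maps $\Phi$ that is definable in an o-minimal structure. This holds for any fixed computation graph built from arithmetic, $\exp$, $\log$, case distinctions and analytic functions on compact ranges (van den Dries & Miller, 1994).

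The sets $\{r:e\cdot(\Phi(\sigma_i(r))-\Phi(\sigma_j(r)))=0\}$ then form a definable family. By uniform finiteness (van den Dries, 1998, Chapter 3), they have at most $K$ components, for a constant $K$ of the family. For all but countably many $e$, these components are points. The indicatrix formula gives $V(\Phi\circ\sigma)\le\pi n^2K$. This replaces Step 3, and Proposition 3 holds with $\ell=1+K$.

## B Proofs for Section 4

Throughout, put $g=\mathcal G/T$, which we may assume finite, and
$$U_t^2=\mathbb E_{q_t}|u|^2,\qquad S_t^2=\mathbb E_{q_t}|w|^2,\qquad I_t=\mathbb E_{q_t}|\nabla\log q_t|^2 .$$
Lemma 1 gives
$$\int_0^TU_t^2\,\mathrm dt\le2gT,\qquad\int_0^TS_t^2\,\mathrm dt\le8gT. \tag{5}$$
For almost every $t$, integration by parts gives
$$I_t=S_t^2-\mathbb E_{q_t}\big[2\Delta\log q_t^\dagger+|\nabla\log q_t^\dagger|^2\big]. \tag{6}$$
On the square there is no boundary term, because reflection symmetry makes the normal derivative of $q^\dagger_t$ vanish. We also use $\int|\nabla q_t|\le\sqrt{I_t}$.

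### B.1 Proof of Theorem 4

We compare the expected braiding of the two flows on blocks of fixed length, and add up the blocks using almost additivity. Constants depend only on $n$ and $L$ until the last step.

*Step 1: consequences of regularity.* The Poincaré inequality applied to $\sqrt{q_t/q_t^\dagger}$ gives
$$\|q_t-q_t^\dagger\|_1^2\le4\Big(1-\Big(\int\sqrt{q_tq_t^\dagger}\Big)^2\Big)\le LS_t^2 . \tag{7}$$
By (6), $I_t\le S_t^2+2L$. In the plane, the unit field $(y-z)/|y-z|$ has divergence $1/|y-z|$. Integrating by parts, and using the $W^{1,1}$ trace inequality on the square, we obtain
$$\sup_z\int\frac{q_t(y)}{|y-z|}\,\mathrm dy\le C\Big(1+\int|\nabla q_t|\Big)\le C(1+S_t). \tag{8}$$

*Step 2: one block.* Let $[s,s']$ have length at most $\tau$, where $\tau\ge1$. On this block define three motions:

- $\mathbf z$ consists of $n$ independent particles $F_t(\varepsilon_i)$;
- $\mathbf y$ starts at $\mathbf z(s)$ and follows $v^\dagger$;
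- $\mathbf z^\dagger$ starts from $n$ independent samples of $q_s^\dagger$ and follows $v^\dagger$.

Under $v^\dagger$ every pair turns at angular speed at most $L$. Hence $|\chi(\mathbf y)|$ and $|\chi(\mathbf z^\dagger)|$ are at most $C\tau$. By (7),
$$|\mathbb E\chi(\mathbf y)-\mathbb E\chi(\mathbf z^\dagger)|\le C\tau\min(1,S_s).$$

Let $E$ be the event that the points of $\mathbf z(s)$ are at least $1/\tau$ apart and that
$$\int_s^{s'}|u(t,z_i(t))|\,\mathrm dt\le\frac{e^{-2L\tau}}{4\tau}\qquad\text{for every }i .$$
On $E$, Grönwall's inequality shows that the points of $\mathbf y$ stay at least $e^{-L\tau}/\tau$ apart, and that $|z_i-y_i|\le e^{-L\tau}/(4\tau)$. Linear interpolation between the two motions then has no collisions. So $\mathbf z$ is homotopic to $\mathbf y$ followed by a segment, and $|\chi(\mathbf z)-\chi(\mathbf y)|\le C$ on $E$. By (8) and Markov's inequality,
$$\Pr(E^c)\le C\Big(\frac1\tau+\min(1,S_s)+\tau e^{2L\tau}\int_s^{s'}U_t\,\mathrm dt\Big).$$

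On $E^c$ we use Lemma 2 together with
$$V(\mathbf z)\le C\tau+\sum_{i\ne j}\int_s^{s'}\frac{|u(t,z_i)|}{|z_i-z_j|}\,\mathrm dt .$$
At each time the particles are independent with density $q_t$. By (8), the sum has expectation at most $C\int_s^{s'}U_t(1+S_t)\,\mathrm dt$. Combining these estimates,
$$|\mathbb E\chi(\mathbf z)-\mathbb E\chi(\mathbf z^\dagger)|\le C\Big(1+\tau\min(1,S_s)+\tau^2e^{2L\tau}\int_s^{s'}U_t\,\mathrm dt+\int_s^{s'}U_tS_t\,\mathrm dt\Big). \tag{9}$$
This holds for almost every $s$. It holds for every $s$ if the minimum is replaced by $1$.

*Step 3: all blocks.* Cut $[0,T]$ at the times $s_0+k\tau$. By averaging, we can choose $s_0\in[0,\tau)$ such that (9) applies at every cut and $\tau\sum_kS_{s_0+k\tau}\le\int_0^TS_t\,\mathrm dt$. For the block that starts at $0$, replace the minimum by $1$.

There are at most $T/\tau+2$ blocks, and each cut changes the braiding by at most $1$. Sum (9), use (5) and the Cauchy–Schwarz inequality, and bound the braiding of $F$ on $[0,T]$ by Proposition 3. This gives
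$$|B_n(T)|\le C_1\Big(\ell+\tau+\frac T\tau+T\big(\tau^2e^{2L\tau}\sqrt g+g\big)\Big).$$

Take $\tau=\max(1,4C_1/b)$ and $C=4C_1(1+\tau)/b$. If $T\ge C\ell$, the first three terms contribute at most $bT/2$. Then $\tau^2e^{2L\tau}\sqrt g+g\ge b/(2C_1)$, so $g\ge c$ for some $c=c(b,n,L)>0$. If $T<C\ell$, the claim follows from $\mathcal G\ge0$. ∎

### B.2 Proofs of Proposition 5 and Corollary 6

*Step 1: streamlines.* The flow of $\bar v$ preserves $\bar p$, so almost every point is recurrent. By Poincaré–Bendixson theory, a recurrent orbit in the plane is a point or a closed curve. A closed orbit encloses a point of rest, and the Lipschitz bound applied to this pair of points gives $|\nu|\le L/2\pi$. Each orbit has measure zero, so $n$ independent points almost surely have disjoint orbits $\Gamma_1,\dots,\Gamma_n$.

*Step 2: one particle at a time.* The motion takes place in $\Gamma_1\times\dots\times\Gamma_n$, which contains no collisions. Let $\gamma_i$ be the loop in which point $i$ travels once around its orbit while the others rest. The motion up to time $T$ is homotopic to $\gamma_1^{k_1}\cdots\gamma_n^{k_n}$, with $k_i=\lfloor T|\nu(z_i)|\rfloor$, followed by a motion whose $V$ is bounded in $T$. By (T1) and (T2),
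$$\frac{\operatorname{tw}(\mathbf z)}T\longrightarrow\sum_i|\nu(z_i)|\operatorname{tw}(\gamma_i).$$

Suppose that some $z_j$ lies outside $\Gamma_i$. It can be joined to infinity without meeting $\Gamma_i$ or the other points, so $\operatorname{tw}(\gamma_i)=0$ by Part 4 of Lemma 2.

Suppose instead that $\Gamma_i$ encloses all other points. By the Schoenflies theorem, an orientation-preserving homeomorphism maps $\Gamma_i$ to the unit circle. Part 5 of Lemma 2, applied to the powers of $\gamma_i$, and (T2) give $\operatorname{tw}(\gamma_i)=\operatorname{sign}\nu(z_i)$.

*Step 3: expectations.* Given $z_i$, the second case has probability $a(z_i)^{n-1}$. Similarly, a pair turns at the frequency of its outer point if one orbit encloses the other, and at rate zero otherwise. Since $V(\mathbf z)\le n^2LT$, dominated convergence gives (3).

For nested streamlines, $a(Z)$ is uniform on $[0,1]$ and $\nu$ is a function of $a$. Put $m=2\,\mathbb E[\nu a]$. Then all $b_n$ vanish exactly when $\int_0^1a^{n-1}(\nu-m)\,\mathrm da=0$ for all $n\ge2$. By the density of polynomials, this means that $\nu=m$ almost everywhere. This proves Proposition 5.

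*Step 4: the corollary.* Choose $n$ with $b_n\ne0$. Then $|B_n(T)|\ge|b_n|T/2$ for all $T$ beyond some $T_0$. Apply Theorem 4 with the prior as target, and enlarge $C$ so that $C\ge T_0$. This gives the first bound. By stationarity and Jensen's inequality, $\log p(X)\ge\sum_i\mathbb E_{\bar p}\lambda_i$. Together with (1),
$$\mathcal G\ge D_{\rm KL}(Q\|P)-R(X), \tag{10}$$
which gives the second. ∎

### B.3 Proofs of Theorem 7 and Corollary 8

The target is the prior, so $g=D_{\rm KL}(Q\|P)/T$ and $v^\dagger=\bar v=(\omega+\kappa|z|^2)Jz$. We show that the outermost of three particles can outrun the middle one only if the particles often exchange their radial order. The prior velocity is tangential, so every exchange has a cost. Constants depend only on $\bar p$.

*Step 1: the radial density.* For both densities, $-2\Delta\log\bar p-|\nabla\log\bar p|^2$ is bounded above. By (5) and (6),
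$$\frac1T\int_0^TI_t\,\mathrm dt\le C(1+g). \tag{11}$$
Let $\mu_t$ be the density of $|Z|$ under $q_t$. Integrating the radial derivative of $q_t$ from $r$ to infinity gives
$$\mu_t(r)=r\int_0^{2\pi}q_t(re^{i\theta})\,\mathrm d\theta\le\int_{|z|>r}|\nabla q_t|\le\sqrt{I_t}. \tag{12}$$

*Step 2: exchanges.* Take three independent particles $z_i=F_t(\varepsilon_i)$, with radii $r_i$ and angles $\theta_i$. Since $\bar v$ is tangential, $|\dot r_i|\le|u(t,z_i)|$.

If $r_1-r_2$ changes sign $k$ times, it crosses every sufficiently small level at least $k$ times. By the indicatrix formula, its number of sign changes is therefore at most
$$\liminf_{\delta\to0}\frac1{2\delta}\int_0^T\mathbf 1\{|r_1-r_2|<\delta\}\,\big(|u(t,z_1)|+|u(t,z_2)|\big)\,\mathrm dt .$$
Let $M$ be the total number of sign changes over the three pairs. Fatou's lemma, independence and (12) give
$$\mathbb EM\le6\int_0^T\sqrt{I_t}\,U_t\,\mathrm dt. \tag{13}$$

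*Step 3: braiding between exchanges.* Split $[0,T]$ into at most $M+1$ intervals, on each of which the particles have a fixed order $r_{(1)}\le r_{(2)}\le r_{(3)}$. On such an interval, $\operatorname{tw}=\Delta\theta_{(3)}/2\pi+O(1)$ by Part 5 of Lemma 2.

If $r_j\le r_k$, then $1-z_j/z_k$ is nonzero and has nonnegative real part. Hence $\Delta\arg(z_k-z_j)$ differs from $\Delta\theta_k$ by at most $\pi$. Therefore
$$\operatorname{lk}=\frac{2\Delta\theta_{(3)}+\Delta\theta_{(2)}}{6\pi}+O(1),\qquad\chi=\frac{\Delta\theta_{(3)}-\Delta\theta_{(2)}}{6\pi}+O(1).$$
Summing over the intervals and applying Proposition 3,
$$\int_0^T\big(\dot\theta_{(3)}-\dot\theta_{(2)}\big)\,\mathrm dt\le C(\ell+M). \tag{14}$$

*Step 4: the effect of shear.* We have $|\dot\theta_i-\omega-\kappa r_i^2|\le|u(t,z_i)|/r_i$. Given $z_i$, the probability that particle $i$ is not the innermost is at most $2r_i\sqrt{I_t}$, by (12). This cancels the factor $1/r_i$. Taking expectations in (14) and using (13),
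$$\kappa\int_0^T\mathbb E\big[r_{(3)}^2-r_{(2)}^2\big]\,\mathrm dt\le C\ell+C\int_0^T\sqrt{I_t}\,U_t\,\mathrm dt .$$

By (12), with probability at least $\frac12$ all three radii differ by at least $1/(12\sqrt{I_t})$. Since $r_{(3)}^2-r_{(2)}^2\ge(r_{(3)}-r_{(2)})^2$, the expectation on the left is at least $1/(288I_t)$. Apply Jensen's inequality on the left and the Cauchy–Schwarz inequality on the right. With (5) and (11) we obtain
$$\kappa\le C_2(1+g)\Big(\frac\ell T+\sqrt{g(1+g)}\Big). \tag{15}$$

*Step 5: Part 1.* Suppose that $g\le c\varphi(\kappa)$ with $c\le1$, and that $\ell/T\le\min(\kappa,\sqrt\kappa)/C$. Then $1+g\le2$ if $\kappa\le1$, and $1+g\le2\sqrt\kappa$ if $\kappa\ge1$. In both cases (15) gives
$$\kappa\le2C_2\big(C^{-1}+\sqrt{2c}\big)\kappa .$$
This is false for large $C$ and small $c$. The bound on the gap follows from (10).

*Step 6: Part 2.* Take $F_t=\sqrt s\,e^{t(\omega+4\kappa s)J}$ with $s=\min(1,\kappa^{-1/2})$. Under $\mathcal N(0,sI)$, the expectations of $|z|^2$, $|z|^4$ and $|z|^6$ are $2s$, $8s^2$ and $48s^3$. Hence $U_t^2=16\kappa^2s^3$ and $S_t^2=2(1-s)^2/s$. By (2),
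$$D_{\rm KL}(Q\|P)=s-1-\log s+\Big(8\kappa^2s^3+\frac{(1-s)^2}{4s}\Big)T\le\log(1+\kappa)+9\varphi(\kappa)T .$$

*Step 7: Part 3.* For $q=\mathcal N(0,I)$ and $\Omega=\psi J$, the gauge field is $\psi Jz-J\nabla\psi$. With $\psi=\omega+2\kappa+\kappa|z|^2$ it equals $\bar v$, so $f=h$. The gap is then $\log p(X)-\sum_i\mathbb E_{\bar p}\lambda_i\le R(X)$.

*Step 8: Corollary 8.* The trivial fit has loss $-\sum_i\mathbb E_{\bar p}\lambda_i$. By (1), any fit that is at least as good has $D_{\rm KL}(Q\|P)\le R(X)$. If $\kappa\ge1$, Part 1 applies and gives $c\sqrt\kappa\,T\le R(X)$. ∎

## C Proofs for Section 5

We use one observation repeatedly. If a velocity field is $L$-Lipschitz, its flow over a time at most $1/(2L)$ has the form $\mathrm{id}+\psi$ with $\operatorname{Lip}(\psi)\le e^{1/2}-1<1$. Its flow over a time $\tau$ therefore has depth at most $2L\tau+1$.

### C.1 Proof of Proposition 9

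In $\bar v$, replace $\kappa|z|^2$ by $\kappa|z|^2/(1+|z|^2/K)$. The resulting field $v_K$, extended by zero in the third component, is Lipschitz and preserves $\mathcal N(0,I_3)$. It tends to $\bar v$ in $L^2$ of this measure as $K\to\infty$. Let $\Theta_t$ be its flow.

The half-turn $H(z_1,z_2,y)=(z_1,-z_2,-y)$ satisfies $\Theta_t\circ H=H\circ\Theta_{-t}$. Repeat the following cycle.

1. Follow $v_K$ for time $\tau$, from $\mathrm{id}$ to $\Theta_\tau$.
2. Rotate rigidly for unit time, arriving at $H\circ\Theta_\tau$.
3. Follow $v_K$ for time $\tau$, arriving at $H$.
4. Rotate rigidly back to $\mathrm{id}$ in unit time.

Every map in the cycle is a rotation composed with some $\Theta_t$, $0\le t\le\tau$, so the depth is bounded in terms of $K$ and $\tau$. The marginals are exact. At most $T/\tau$ rotations begin before time $T$, and each costs at most $2\pi^2+\|\bar v\|^2_{L^2}$. By (2),
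$$D_{\rm KL}(Q\|P)\le T\Big(\tfrac12\|v_K-\bar v\|_{L^2}^2+\frac{2\pi^2+\|\bar v\|_{L^2}^2}\tau\Big).$$
Choose $K$ and $\tau$ large. ∎

### C.2 Proof of Theorem 10

We use the following theorem of Shnirelman (1985; 1994); see also Arnold & Khesin (1998, Section IV.7).

> For $d\ge3$ there is a constant $C_d$ with the following property. Let $O$ be a smooth volume-preserving diffeomorphism of $[0,1]^d$ that is isotopic to the identity through such maps. Then $O$ is joined to the identity by a piecewise smooth path $(O_r)_{0\le r\le1}$ of such maps with $\int_0^1\|\partial_rO_r\|_{L^2}^2\,\mathrm dr\le C_d$.

The plan is to follow the true probability flow for a long time and then reset the flow map, at a cost that does not depend on that time. Below, "uniform" means uniform over $\mathcal C$ and $t$.

*Step 1: uniform regularity.* Write $q_t^\dagger\propto\alpha_t\beta_t$, where $\alpha_t$ is the filtering density and $\beta_t$ is the likelihood of the future observations. Then $v^\dagger=h+\frac12\nabla\log(\beta/\alpha)$.

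Reflection turns the model into a smooth diffusion on a torus. By standard parabolic estimates, its transition density over time $\delta_0/2$ has uniform $C^k$ bounds and a uniform positive lower bound. Evolution for a time at most $\delta_0$, and multiplication by $e^{\lambda_i}$, preserve bounds of this kind up to uniform constants.

For $t\ge\delta_0$, the interval $[t-\delta_0,t]$ contains at most two observations, and it contains an open interval of length $\delta_0/2$ with none. Hence $\log(\alpha_t/\!\int\alpha_t)$ is uniformly bounded in every $C^k$. For $t<\delta_0$ this follows from the initial condition. The same argument, run backward, applies to $\beta_t$. Thus $\log q_t^\dagger$, $v_t^\dagger$ and $\partial_tq_t^\dagger$ are uniformly bounded in every $C^k$, and $v^\dagger$ is tangent to the faces.

Let $G_t$ be the Knothe–Rosenblatt map from the uniform law to $q_t^\dagger$, that is, the inverse of the map formed by the successive conditional distribution functions. Both $G_t$ and $G_t^{-1}$ are increasing triangular maps, hence layers. They preserve each face. These maps and $\partial_tG_t$ are uniformly bounded in every $C^k$. Write $\Psi_{s,t}$ for the flow of $v^\dagger$.

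*Step 2: Parts 2 and 3.* The flow $F_t=\Psi_{0,t}\circ G_0$ has zero gap and depth at most $C(1+T)$.

Alternatively, take $F_t=G_t$, with velocity $v^G$. The flux $q^\dagger(v^\dagger-v^G)$ is divergence-free, so for $d=2$ it equals $-J\nabla\psi$ for some function $\psi$. The gauge $\Omega=\psi J/q^\dagger$ then gives $f=f^\dagger$. This proves Part 2.

The model of Part 3 is stationary and regular. Its streamlines are the nested level curves of $\sin\pi z_1\sin\pi z_2$, and their periods tend to infinity at the boundary. It is sheared by Proposition 5, so $\mathcal G\ge c_0(T-C_0\ell)$ by Corollary 6. With $\eta=c_0/4$ and $T\ge1$, the inequality $\mathcal G\le\eta(1+T)$ forces $\ell\ge T/(2C_0)$.

*Step 3: following and resetting.* Now let $d\ne2$ and fix $\tau\ge1$. Start at a time $s$ with $F_s=G_s$, and put $F_t=\Psi_{s,t}\circ G_s$ for $s\le t\le s+\tau$. This contributes nothing to (2). The map
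$$O=G_{s+\tau}^{-1}\circ\Psi_{s,s+\tau}\circ G_s$$
preserves volume and is isotopic to the identity through such maps. For $d=1$ it is the identity. In that case $F_t=G_t$ is exact for all $t$, and we pass to Step 4.

For $d\ge3$, the maps $O$ that arise in this way, and their inverses, are bounded in every $C^k$ in terms of $\tau$ and $\mathcal C$. By the Arzelà–Ascoli theorem, for any $\delta>0$ we can select finitely many of them such that every $O$ has a selected $O'$ with $\|O'\circ O^{-1}-\mathrm{id}\|_{C^2}\le\delta$. Fix a path from Shnirelman's theorem for each selected map.

On $[s+\tau,s+\tau+1]$ put $F_t=G_t\circ O_t$. In the first half of this interval, $O_t$ interpolates linearly from $O$ to $O'$. For small $\delta$ these maps are diffeomorphisms of the cube, and the image of the uniform law under them has a log-density with gradient at most $1$. In the second half, $O_t$ follows the fixed path from $O'$ to the identity.

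By Step 1, during the whole reset
$$\mathbb E_{q_t}|u|^2\le C\big(1+\|\partial_tO_t\|_{L^2}^2\big),\qquad|w|\le C .$$
A reset therefore costs at most a constant $C_3$ that does not depend on $\tau$. It ends with $F=G$, so the construction can be repeated. If a reset would not finish by time $T$, we omit it and keep following $\Psi$.

The resulting flow has exact marginals at both ends, and $\mathcal G\le C_3T/\tau$. Choose $\tau\ge2C_3/\eta$. Only finitely many reset paths are used, and each has a Lipschitz velocity. The interpolation from $O$ to $O'$ adds one residual layer to $O$. The depth of $F_t$ is therefore uniformly bounded, and so are all spatial $C^k$ norms of $F_t$, $F_t^{-1}$ and $\partial_tF_t$.

*Step 4: polynomial maps.* Since $F_t$ preserves each face, its components have the form
$$F_{t,i}(\varepsilon)=\varepsilon_i+\varepsilon_i(1-\varepsilon_i)A_{t,i}(\varepsilon),$$
with $A_{t,i}$ and $\partial_tA_{t,i}$ uniformly bounded in every $C^k$. Replace $A_{t,i}$ by its Bernstein polynomial of order $m$, and call the result $F^m_t$. This operation is linear and commutes with $\partial_t$. As $m\to\infty$, we have $F^m_t\to F_t$ in $C^2$ and $\partial_tF^m_t\to\partial_tF_t$ in $C^0$, uniformly.

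For large $m$, each $F_t^m$ is a diffeomorphism of the cube:

- it maps the cube into itself, because $F_{t,i}/\varepsilon_i$ and $(1-F_{t,i})/(1-\varepsilon_i)$ are uniformly bounded below;
- it is injective with invertible derivative, because $F_t$ is uniformly bi-Lipschitz;
- it is onto by the Poincaré–Miranda theorem, because it preserves each face.

Moreover $F_t^m\circ F_t^{-1}$ is a residual layer, so the depth grows by at most one.

The density and score of a flow are given by
$$q_t\circ F_t=\frac1{\det\nabla F_t},\qquad(\nabla\log q_t)\circ F_t=-(\nabla F_t)^{-\top}\nabla\log\det\nabla F_t .$$
The endpoint terms and the integrand in (2), written as expectations over $\varepsilon$, therefore converge uniformly. For some $m$ that depends only on $\eta$ and $\mathcal C$, the gap increases by at most $\eta(1+T)/2$. This proves Part 1. ∎
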